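# Local Regression with the Untruncated Signature Metric: Metric Entropy, Small Balls and Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical cost of learning from paths with the untruncated signature metric, which is the distance induced by the signature kernel. Earlier guarantees compare this distance with a Hölder metric and therefore give only a power of $1/\log n$. We show that the metric entropy of every Hölder ball of rough paths is $\exp\big((1+o(1))\sqrt{2\kappa\log(1/\varepsilon)}\big)$, where $\kappa$ is an explicit growth rate of the number of signature coordinates. The same expression is the small-ball exponent of Brownian motion at almost every center. In both settings, the minimax squared error for $\beta$-Hölder regression is $\exp\big(-(\beta/\kappa+o(1))(\log\log n)^2\big)$, and the Nadaraya–Watson estimator attains it. This rate is faster than every power of $1/\log n$ and slower than every power of $1/n$. The upper bounds use a multiscale code that stores deeper signatures on longer windows. The Brownian lower bound rests on an estimate for the smallest eigenvalue of the signature Gram matrix along a single trajectory.

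## 1 Introduction

**Local regression on path space.** Nearest-neighbor and Nadaraya–Watson methods predict a response by averaging the responses at nearby covariates. Their accuracy depends on how many small balls are needed to cover the data, and on how much probability each ball carries. When the covariates are paths, both quantities depend heavily on the choice of distance.

The signature of a path is the sequence of its iterated integrals [14]. The Hilbert distance between two signatures is the distance induced by the signature kernel [13]. It is well suited to prediction because the output of a linear controlled system is a linear functional of the signature of its input.

**Existing work.** For classical distances, such as the uniform and Hölder norms, entropy and small-ball exponents typically grow as powers of $1/\varepsilon$. Local estimators then converge at a power of $1/\log n$ [3, 8], and lower bounds show that such slow rates are unavoidable [15, 16].

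The closest work is that of Bayer, Gogolashvili and Pelizzari [1], who introduce local regression with signature metrics. When the signature is truncated at a fixed level, they obtain polynomial rates governed by the dimension $\nu$ of a free nilpotent Lie algebra. These rates concern targets that depend only on the truncated signature. For the untruncated signature, their analysis uses its local Lipschitz continuity in a Hölder rough path metric. Such a comparison can only transfer the estimates of the Hölder metric. It leaves open whether the untruncated metric improves on logarithmic rates, and whether it permits polynomial ones.

A separate line of work analyzes estimators that are linear in the signature, including truncated least squares [11] and kernel ridge regression [2]. Local methods depend instead on the size of the nonlinear set of signatures itself. Table 1 compares the results.

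**Table 1.** Complexity at scale $\varepsilon$ and squared error for $\beta$-Hölder targets.

| Distance | Entropy or small-ball exponent | Squared error |
|---|---|---|
| Uniform or Hölder [3, 8, 16] | power of $1/\varepsilon$ | power of $1/\log n$ |
| Truncated signature [1] | $\nu\log(1/\varepsilon)$ | $n^{-2\beta/(2\beta+\nu)}$ |
| Untruncated, via a Hölder metric [1] | at most a power of $1/\varepsilon$ | at most a power of $1/\log n$ |
| Untruncated (ours, two-sided) | $\exp\big((1+o(1))\sqrt{2\kappa\log(1/\varepsilon)}\big)$ | $\exp\big(-(\beta/\kappa+o(1))(\log\log n)^2\big)$ |

**Our work.** We answer both questions, with the exact leading constant in the exponent. The results hold with or without time augmentation.

- We give a multiscale code for signatures and bound its error (Proposition 3.1).
- We find the metric entropy of Hölder balls of every regularity (Theorem 4.1). This also gives the optimal size of a path summary for linear controlled systems (Corollary 4.1).
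- We find the small-ball exponent of the Brownian signature at almost every center (Theorem 5.1).
- We derive the minimax regression rate, both for worst-case designs and for Brownian designs (Theorem 6.1).

Signatures on dyadic windows are a common feature set [17], and signatures on equal windows underlie neural rough differential equations [18]. Our code lets the depth grow with the window length, so that every scale has the same cost. The gains in accuracy from different scales then multiply.

Our lower bounds convert a Jacobian estimate into a volume estimate through Bézout's theorem, as in quantitative Sard theory [22]. For Brownian motion, the Jacobian estimate requires the signature coordinates to be quantitatively independent as functions of time along one path. Qualitative independence of terminal coordinates is studied in [4]. We remove integrations successively, in the spirit of Norris's lemma [19], and use a block and net argument similar to that of [21]. To keep the sharp constant, we work with geometric means in time and choose a different block length at each depth.

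**Organization of the paper.** Section 2 sets up the problem and Section 3 constructs the code. Sections 4 and 5 treat entropy and small balls. Section 6 proves the minimax rate. The supporting statements are proved in Appendices A–C.

**Notations.** For a formal series $a=\sum_w a^w w$ over words, put $\langle w,a\rangle=a^w$, $|a|_1=\sum_w|a^w|$ and $|a|_2=(\sum_w|a^w|^2)^{1/2}$. Series are multiplied by concatenating words, so $|ab|_1\le|a|_1|b|_1$. We write $e_i$ for the one-letter word $i$ and $|w|$ for the length of $w$. For a linear functional $\ell$, put $|\ell|_\infty=\sup_w|\ell(w)|$. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters of the problem.

## 2 Problem Formulation

Let $x:[0,1]\to\mathbb R^d$ be a path. We treat two conventions together.

- In the *time-augmented* case, $d\ge1$, $\hat x_t=(t,x_t)$, and the alphabet is $\mathcal A=\{0,1,\dots,d\}$.
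- In the *plain* case, $d\ge2$, $\hat x=x$, and $\mathcal A=\{1,\dots,d\}$. Terms containing $e_0$ are then omitted.

The letters $1,\dots,d$ are called spatial.

**Definition 2.1 (Signature metric).** The signature on $[s,t]$ is the series with constant term $1$ and coefficients
$$S^{i_1\cdots i_n}_{s,t}(x)=\int_{s<u_1<\dots<u_n<t}d\hat x^{i_1}_{u_1}\cdots d\hat x^{i_n}_{u_n}.$$
We write $S=S_{0,1}$ and $\rho(x,y)=|S(x)-S(y)|_2$.

In the plain case $\rho$ is a pseudometric, which does not affect the arguments. Chen's identity reads $S_{s,u}=S_{s,t}S_{t,u}$.

**Hölder balls.** Fix $\alpha\in(0,1]$. Let $\pi_n$ project onto words made of exactly $n$ letters, all spatial, and set
$$[g]=\max_{1\le n\le\lfloor1/\alpha\rfloor}(n!\,|\pi_ng|_1)^{1/n},\qquad \|x\|_\alpha=\sup_{s<t}\frac{[S_{s,t}(x)]}{(t-s)^\alpha}.$$
This is a homogeneous rough path norm, and it is the ordinary Hölder seminorm when $\alpha>1/2$. For signatures, the binomial theorem gives $[gg']\le[g]+[g']$.

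Let $\mathcal X_{\alpha,R}$ be the set of Lipschitz paths with $x_0=0$ and $\|x\|_\alpha\le R$. Let $\mathcal N(\varepsilon)$ be its covering number by closed $\rho$-balls of radius $\varepsilon$. Adding limits of such paths does not change our results.

**Brownian designs.** A *Brownian design* is a law $\mu$ with a square-integrable density with respect to Wiener measure $\mathbb P$. An example is the law of $dX=b(t,X)\,dt+dB$ with bounded nonanticipative $b$. Here we use Stratonovich integrals and set $\alpha=1/2$. By Cauchy–Schwarz,
$$\mu(E)\le C\,\mathbb P(E)^{1/2}\quad\text{for every event }E.\tag{2.1}$$

**The exponent.** Give the letter $0$ weight $1$ and each spatial letter weight $\alpha$. The weight $\omega(w)$ of a word is the sum of the weights of its letters. A functional *has weight at most $k$* if it vanishes on words of larger weight. The dilation $\delta_hw=h^{\omega(w)}w$ preserves products. Define $\kappa>0$ by
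$$\sum_{i\in\mathcal A}e^{-\kappa\omega(i)}=1.\tag{2.2}$$

**Example 2.1.** In the plain case, $\kappa=\alpha^{-1}\log d$. For time-augmented Lipschitz paths, $\kappa=\log(d+1)$.

**Example 2.2.** For time-augmented Brownian motion, $\kappa=2\log\frac{d+\sqrt{d^2+4}}2$. When $d=1$, this is twice the logarithm of the golden ratio.

**Regression model.** We observe $n$ independent pairs $(X_i,Y_i)$, where $X_i\sim\mu$ and $Y_i-f(X_i)$ is an independent standard Gaussian variable. For a fixed $\beta\in(0,1]$, the target belongs to
$$\mathcal F_\beta=\{f:\ |f|\le1,\ |f(x)-f(y)|\le\rho(x,y)^\beta\}.$$
The minimax risk is
$$\mathcal R_n(\mu)=\inf_{\hat f}\sup_{f\in\mathcal F_\beta}\mathbb E\int(\hat f-f)^2\,d\mu.$$

**Standard tools.** We use the following published results.

**(F1)** *Lyons' extension theorem and Young pairing* [9, Sections 9.1 and 9.4]. If $\|x\|_\alpha\le R$ and $g$ is $1$-Lipschitz, then $|S(x)|_1$ and $\|x+g\|_\alpha$ are bounded in terms of $d,\alpha,R$.

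**(F2)** *Wong–Zakai approximation* [9, Chapter 13]. For the dyadic piecewise linear interpolations of Brownian motion, each coordinate $S^w_{0,t}$ converges to its Stratonovich counterpart. The convergence is uniform in $t$, almost surely and in $L^2$.

**(F3)** *Remez, Markov and Nikolskii inequalities* [5]. Let $p$ be a real polynomial of degree at most $q$, and let $E$ be a measurable subset of an interval $I$. Then
$$\sup_I|p|\le(4|I|/|E|)^q\sup_E|p|,\qquad |p'(0)|\le2q^2(q+1)\|p\|_{L^2[0,1]}.$$

**(F4)** *Bézout's bound.* The number of nondegenerate real solutions of a square polynomial system is at most the product of the degrees.

**(F5)** *Carbery–Wright inequality* [6, Theorem 8]. If $p$ is a nonzero polynomial of degree at most $q$ in a vector with a log-concave density, then $\mathbb P(|p|\le a\|p\|_{L^2})\le Cq\,a^{1/q}$. The constant is absolute.

## 3 Multiscale Representation of Signatures

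We first count coordinates. Let $W(k)$ be the number of words of weight at most $k$.

**Lemma 3.1 (Number of words).** For every $k\ge0$, at least $e^{\kappa(k-1)}$ words have weight in $(k-1,k]$, and $W(k)\le Ce^{\kappa k}$.

For an interval $I$, the series $\bar S_I=\delta_{1/|I|}S_I$ is the signature of that piece of the path, rescaled to unit duration. Given an integer $J$, put
$$k_j=\frac{(J-j)\log2}{\kappa},\qquad \eta_J=2^{-(k_0+\dots+k_{J-1})}=\exp\Big(-\frac{(\log2)^2J(J+1)}{2\kappa}\Big).$$

> **Algorithm 1** (Multiscale signature code)
>
> **Input:** a path $x$ and an integer $J$.
>
> 1. For each $j=0,\dots,J-1$ and each dyadic interval $I$ of length $2^{-j}$, compute $\bar S_I^w(x)$ for all $w$ with $\omega(w)\le k_j$.
> 2. Round each number down to a multiple of $\eta_J/W(k_0)$ and output the list.

Call the dyadic intervals of length $2^{-J}$ *leaves*. A leaf $I$, its sibling, and the siblings of its ancestors form a partition $\mathcal P(I)$ of $[0,1]$ into $J+1$ intervals. Define
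$$\mathcal G_J=\Big\{x:\ \prod_{I'\in\mathcal P(I)}|\bar S_{I'}(x)|_1\le\exp(J^{7/4})\ \text{ for every leaf }I\Big\}.$$

**Proposition 3.1 (Accuracy of the code).** For large $J$, the outputs of Algorithm 1 partition $\mathcal G_J$ into at most $K_J$ cells, and $|S(x)-S(y)|_1\le r_J$ within each cell. Here
$$K_J=\exp(CJ^32^J),\qquad r_J=\exp\Big(-\frac{(J\log2)^2}{2\kappa}+3J^{7/4}\Big).$$

**Lemma 3.2 (Coverage).** For large $J$, we have $\mathcal X_{\alpha,R}\subset\mathcal G_J$. For a Brownian design and large $J$, we have $\mu(\mathcal G_J^c)\le\exp(-J^{9/4}/5)$. Moreover, Brownian motion satisfies $\mathbb E\sup_{t\le2}|S_{0,t}|_1^4<\infty$.

**Remark 3.1 (Comparison with single-scale summaries).** Write $L=\log(1/\varepsilon)$. Truncating the signature with error $\varepsilon$ requires depth of order at least $L/\log L$, even for a straight line. This means at least $\exp(cL/\log L)$ coordinates. With $m$ equal windows and a common weight cutoff $k$, the usual error bound is about $m^{1-k}$ and the cost is about $me^{\kappa k}$. Optimizing gives $\exp((2+o(1))\sqrt{\kappa L})$. Algorithm 1 replaces $2$ by $\sqrt2$, and the next section shows that this constant is optimal.

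## 4 Entropy Analysis of Hölder Balls

**Theorem 4.1 (Metric entropy).** For every $\alpha\in(0,1]$ and $R>0$,
$$\lim_{\varepsilon\downarrow0}\frac{\log\log\mathcal N(\varepsilon)}{\sqrt{\log(1/\varepsilon)}}=\sqrt{2\kappa}.$$
The same holds if $|\cdot|_2$ is replaced by any norm between the coordinatewise supremum norm and $|\cdot|_1$.

**Corollary 4.1 (Optimal path summaries).** Consider all systems $dy=\sum_iA_iy\,d\hat x^i$ on Hilbert spaces, with $\|A_i\|\le1$ and $\|y_0\|\le1$. We wish to encode $x\in\mathcal X_{\alpha,R}$ so that $y_1$ can be recovered within $\varepsilon$ for every such system. The number of bits that is necessary and sufficient is
$$\exp\big((1+o(1))\sqrt{2\kappa\log(1/\varepsilon)}\big).$$

*Proof.* Picard iteration gives $\|y_1(x)-y_1(x')\|\le|S(x)-S(x')|_1$. Conversely, let $A_i$ be right multiplication by $e_i$ on square-summable series, and let $y_0=1$. Then $y_1=S(x)$. Apply Theorem 4.1 in the two norms. ∎

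The lower bound in Theorem 4.1 has three steps. We select many independent coordinates, construct a path at which their Jacobian is large, and bound the volume of the image.

Define a linear map on words by
$$\Theta(i_1\cdots i_n)=[e_{i_1},[e_{i_2},\dots,[e_{i_n},e_1]\dots]],\qquad\Theta(\text{empty word})=e_1,$$
where $[a,b]=ab-ba$. It raises weights by $\alpha$. For Lipschitz $x$ and scalar Lipschitz $g$,
$$\frac{d}{d\xi}\Big|_{\xi=0}S(x+\xi ge_1)=\int_0^1S_{0,t}e_1S_{t,1}\,\dot g_t\,dt=\int_0^1\Theta(S_{0,t})\,S\,\dot g_t\,dt.\tag{4.1}$$
The first equality is variation of constants. For the second, the operator $U_ta=S_{0,t}aS_{0,t}^{-1}$ satisfies $d(U_ta)=\sum_iU_t[e_i,a]\,d\hat x^i_t$. Iterating this equation gives $U_te_1=\Theta(S_{0,t})$.

**Lemma 4.1 (Independent coordinates).** For every large integer $N$, there are $N'\le N$ and $M=M_N$, with $\log M=\kappa N+O(\log N)$, for which the following holds. There are words $w_1,\dots,w_M$ of weight $N'$ and words $v_1,\dots,v_M$ of weight $N'+\alpha$ such that the matrix
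$$H_{ab}=\langle v_b,\Theta w_a\rangle$$
satisfies $|\det H|\ge1$.

From now on, write
$$F_N(x)=(S^{v_1}(x),\dots,S^{v_M}(x)),\qquad D=\lceil N/\alpha\rceil+1.$$
Each $v_b$ has length at most $D$. The map $F_N$ is $1$-Lipschitz from $\rho$ to the supremum norm on $\mathbb R^M$.

**Lemma 4.2 (A nondegenerate path).** There are numbers $A_N$, with $\log A_N=(\kappa/2+o(1))N^2$, and paths $x_N\in\mathcal X_{\alpha,2}$ with the following property. For each $w$ with $\omega(w)\le N$, some function $\psi_w$ with $\|\psi_w\|_\infty\le A_N$ satisfies
$$\int_0^1S_{0,t}(x_N)\,\psi_w(t)\,dt=w+\text{terms of weight greater than }\omega(w).\tag{4.2}$$

*Proof of Theorem 4.1.* For the upper bound, take the smallest large $J$ with $r_J\le\varepsilon$. Then $J\log2\sim\sqrt{2\kappa\log(1/\varepsilon)}$. Proposition 3.1 and Lemma 3.2 give $\log\log\mathcal N(\varepsilon)\le J\log2+O(\log J)$, even in the norm $|\cdot|_1$.

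For the lower bound, put $g_a(t)=(MA_N)^{-1}\int_0^t\psi_{w_a}$ and
$$x^\xi=\theta\Big(x_N+\sum_{a=1}^M\xi_ag_ae_1\Big),\qquad\xi\in[-1,1]^M.$$
The sum is $1$-Lipschitz. By (F1), we can fix $\theta\in(0,1]$, independent of $N$, so that every $x^\xi$ lies in $\mathcal X_{\alpha,R}$.

The map $\Phi(\xi)=F_N(x^\xi)$ is polynomial of degree at most $D$. If $\theta$ were $1$, then (4.1) and (4.2) would give $\partial_a\Phi_b(0)=H_{ab}/(MA_N)$, since all other terms have weight greater than $\omega(v_b)$. The factor $\theta$ multiplies each coordinate of $\Phi$ by a constant that is at least $\theta^D$. Hence $p=\det\nabla\Phi$ has degree at most $DM$ and
$$|p(0)|\ge\big(\theta^D/(MA_N)\big)^M.$$

Let $E=\{\xi\in[-1,1]^M:|p(\xi)|\ge16^{-DM}|p(0)|\}$. For each boundary point $z$ of the cube, Remez's inequality shows that $\{t\in[1/2,1]:tz\in E\}$ has measure at least $1/4$. Integrating along rays gives
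$$\operatorname{vol}(E)\ge2^M\cdot M2^{-(M-1)}/4\ge1/2.$$
The area formula and (F4) now yield
$$D^M\operatorname{vol}(\Phi(E))\ge\int_E|p|\ge\frac12\Big(\frac{(\theta/16)^D}{MA_N}\Big)^M.$$

On the other hand, $\operatorname{vol}(\Phi(E))\le\mathcal N(\varepsilon)(2\varepsilon)^M$, even for coverings in the supremum norm. Therefore $\mathcal N(\varepsilon)\ge e^M$ whenever
$$\varepsilon\le\frac{(\theta/16)^D}{2e^2DMA_N}=\exp\big(-(\kappa/2+o(1))N^2\big).$$
The largest admissible $N$ satisfies $\log M\sim\kappa N\sim\sqrt{2\kappa\log(1/\varepsilon)}$. ∎

## 5 Small-Ball Probabilities under Brownian Designs

The paths of Lemma 4.2 are specially constructed. We now show that a typical Brownian path has the same complexity. Put $\varphi(x,\varepsilon)=\mu\{y:\rho(x,y)\le\varepsilon\}$. The center is drawn from $\mu$, as it is in prediction. For randomly centered balls of Gaussian measures on Banach spaces, see [7].

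**Theorem 5.1 (Small balls).** Let $\mu$ be a Brownian design. For $\mu$-almost every $x$,
$$\lim_{\varepsilon\downarrow0}\frac{\log\log(1/\varphi(x,\varepsilon))}{\sqrt{\log(1/\varepsilon)}}=\sqrt{2\kappa}.$$

The main task is to bound $\varphi$ from above. We first treat one fixed functional, then all functionals along one trajectory, and finally the law of $F_N$. In this section $S$ is the Brownian signature and $N$ is a large integer.

**Lemma 5.1 (A fixed functional).** Let $\ell\ne0$ have weight at most $N$. Let $\tau$ be uniform on $[0,1]$ and independent of the path. Then
$$\mathbb E\Big(\frac{|\ell|_\infty}{|\ell(S_{0,\tau})|}\Big)^{1/(8N)}\le N^C.$$

**Proposition 5.1 (Gram matrix of one trajectory).** For a suitable constant $C$, put $\sigma_N=\exp(-\kappa N^2/2-CN^{3/2}\log N)$. Let $\Omega_N$ be the event that
$$\int_0^1\ell(S_{0,t})^2\,dt\ge\sigma_N^2|\ell|_\infty^2\quad\text{for all }\ell\text{ of weight at most }N.$$
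Then $\mathbb P(\Omega_N^c)\le CN^{-4}$.

Uniformity in $\ell$ is needed because the functionals arising from (4.1) depend on the whole path.

**Lemma 5.2 (Gaussian area bound).** Let $\Phi:\mathbb R^m\to\mathbb R^M$ be polynomial of degree at most $D$, and let $\xi$ be standard Gaussian. For every Borel set $A$,
$$\mathbb E\Big[\mathbf 1_A(\Phi(\xi))\det\big(\nabla\Phi(\xi)\nabla\Phi(\xi)^\top\big)^{1/2}\Big]\le D^M\operatorname{vol}(A).$$

The bound does not depend on $m$. Its proof extends Kane's argument with random circles [12] to random spheres.

**Proposition 5.2 (Anti-concentration).** There are numbers $\varepsilon_N$ with $\log(1/\varepsilon_N)\sim\kappa N^2/2$ such that, for large $N$, every closed cube $A\subset\mathbb R^M$ of side $\varepsilon_N$ satisfies
$$\mu(\Omega_N\cap\{F_N\in A\})\le e^{-M}.$$
Also, $\mu(\Omega_N^c)\le CN^{-2}$.

*Proof of Theorem 5.1.* The cells of Proposition 3.1 with mass below $K_J^{-2}$ have total mass at most $K_J^{-1}$. By Lemma 3.2 and Borel–Cantelli, almost every $x$ satisfies $\varphi(x,r_J)\ge K_J^{-2}$ for all large $J$. Choosing the smallest large $J$ with $r_J\le\varepsilon$ shows that the upper limit is at most $\sqrt{2\kappa}$.

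Next let $E_N=\{x:\varphi(x,\varepsilon_N/4)>e^{-M/2}\}$. A maximal family of disjoint balls of radius $\varepsilon_N/4$ centered in $E_N$ has at most $e^{M/2}$ members. The concentric balls of radius $\varepsilon_N/2$ cover $E_N$, and $F_N$ maps each of them into a cube of side $\varepsilon_N$. Proposition 5.2 gives
$$\mu(E_N)\le e^{-M/2}+CN^{-2}.$$
This is summable in $N$. Hence almost every $x$ satisfies $\varphi(x,\varepsilon_N/4)\le e^{-M_N/2}$ for all large $N$. Choosing the largest $N$ with $\varepsilon\le\varepsilon_N/4$ shows that the lower limit is at least $\sqrt{2\kappa}$. ∎

## 6 Minimax Rate of Local Regression

The Nadaraya–Watson estimator with bandwidth $r$ averages the responses $Y_i$ for which $\rho(X_i,x)\le r$. It returns $0$ if there are none.

**Theorem 6.1 (Minimax rate).** Let $\mathcal R_n$ be either the supremum of $\mathcal R_n(\mu)$ over all laws on $\mathcal X_{\alpha,R}$, or $\mathcal R_n(\mu)$ for a fixed Brownian design. Then
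$$\mathcal R_n=\exp\Big(-\Big(\frac\beta\kappa+o(1)\Big)(\log\log n)^2\Big).$$
The Nadaraya–Watson estimator attains this rate with a bandwidth that depends on neither $\beta$ nor $\mu$.

**Remark 6.1 (Comparison with existing rates).** The risk equals $(\log n)^{-(\beta/\kappa+o(1))\log\log n}$. It is therefore smaller than every fixed power of $1/\log n$. The lower bound shows that the polynomial rates for truncated signatures do not extend to the full signature, even when the design is known to be Wiener measure.

*Proof of Theorem 6.1.* **Upper bound.** We follow the usual analysis of the naive kernel [10, Chapter 5]. Take the largest $J$ with $K_J\le\sqrt n$, so that $J\log2\sim\log\log n$, and use the bandwidth $r_J$.

The number $V$ of sample points within $r_J$ of $x$ is binomial with parameters $n$ and $\varphi(x,r_J)$. Thus the expected squared error at $x$ is at most
$$r_J^{2\beta}+\mathbb E\frac1{\max(V,1)}\le r_J^{2\beta}+\min\Big\{1,\frac2{n\varphi(x,r_J)}\Big\}.$$
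The integral of $1/\varphi(x,r_J)$ over each cell of Proposition 3.1 is at most $1$. The risk is therefore at most
$$r_J^{2\beta}+2n^{-1/2}+\mu(\mathcal G_J^c).$$
The first term has the stated order. By Lemma 3.2, it dominates the other two.

**Lower bound.** Let $\phi_j$ be countably many $1$-Lipschitz functions with values in $[0,1]$, such that the sets $U_j=\{\phi_j>0\}$ are disjoint. For any signs $s_j$, the function $f=\frac12\sum_js_j\phi_j^\beta$ lies in $\mathcal F_\beta$. Indeed, each $\phi_j^\beta$ is $\beta$-Hölder, and at most two terms contribute to $f(x)-f(y)$.

Choose the signs independently and uniformly. If $\mu(U_j)\le1/(2n)$, then $U_j$ contains no sample point with probability at least $1/2$. In that case the data carry no information about $s_j$. Hence
$$\mathcal R_n(\mu)\ge\frac18\sum_{j:\ \mu(U_j)\le1/(2n)}\int\phi_j^{2\beta}\,d\mu.\tag{6.1}$$

For a Hölder ball, Theorem 4.1 provides $2n$ points $x_j$ with mutual distances at least $\varepsilon$, where $\log(1/\varepsilon)\sim(\log\log n)^2/(2\kappa)$. Let $\mu$ be uniform on these points and put $\phi_j=(\varepsilon/2-\rho(\cdot,x_j))_+$. Then (6.1) gives the claim.

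For a Brownian design, take the smallest $N$ with $e^{M_N}\ge16n$, so that $\kappa N\sim\log\log n$. Tile $\mathbb R^M$ by cubes $A_j$ of side $\varepsilon_N$. Let $\phi_j(x)$ be the supremum-norm distance from $F_N(x)$ to the complement of $A_j$.

Under a uniformly random shift of the tiling, a fixed point lies within $\varepsilon_N/(4M)$ of a cube boundary with probability at most $1/2$. We can therefore fix a shift for which $\max_j\phi_j\ge\varepsilon_N/(4M)$ on a set of mass at least $1/2$.

Fewer than $2n$ of the sets $U_j$ have mass above $1/(2n)$. By Proposition 5.2, their total mass is at most $2ne^{-M}+CN^{-2}\le1/4$ for large $n$. Now (6.1) gives
$$\mathcal R_n(\mu)\ge\frac1{32}\Big(\frac{\varepsilon_N}{4M}\Big)^{2\beta}=\exp\big(-(\beta\kappa+o(1))N^2\big).$$
Substituting $\kappa N\sim\log\log n$ completes the proof. ∎

## 7 Conclusion

A single constant $\kappa$ determines the entropy of Hölder balls, the typical Brownian small-ball exponent, and the minimax regression rate in the untruncated signature metric. It also determines how many bits are needed to summarize a path for all linear controlled systems with bounded coefficients.

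Three questions remain. The first is to find the second-order terms, which matter at practical sample sizes because $\log\log n$ grows slowly. The second is to extend Theorem 5.1 to fractional Brownian motion and to diffusions with nonconstant volatility. The third is to find the small-ball exponent at special centers, such as the zero path, which an almost-everywhere statement does not cover.

## References

1. C. Bayer, D. Gogolashvili and L. Pelizzari. Local regression on path spaces with signature metrics. arXiv:2510.16728, 2025.
2. C. Bayer and J. Kellermann. Statistical guarantees for signature kernel ridge regression. arXiv:2611.17934, 2026.
3. G. Biau, F. Cérou and A. Guyader. Rates of convergence of the functional $k$-nearest neighbor estimate. *IEEE Trans. Inform. Theory* 56, 2010.
4. A. Bourdon, B. Jourdain and H. Andrès. Linear independence properties of the signature components of time-augmented stochastic processes. arXiv:2601.10545, 2026.
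5. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.
6. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
7. S. Dereich and M. Lifshits. Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.* 33, 2005.
8. F. Ferraty and P. Vieu. *Nonparametric Functional Data Analysis.* Springer, 2006.
9. P. Friz and N. Victoir. *Multidimensional Stochastic Processes as Rough Paths.* Cambridge University Press, 2010.
10. L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.
11. B. Horvath, W. Su, W. Su, B. Wang and R. Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.
12. D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* 20, 2011.
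13. F. Király and H. Oberhauser. Kernels for sequentially ordered data. *J. Mach. Learn. Res.* 20, 2019.
14. T. Lyons. Differential equations driven by rough signals. *Rev. Mat. Iberoamericana* 14, 1998.
15. A. Mas. Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* 6, 2012.
16. A. Meister. Optimal classification and nonparametric regression for functional data. *Bernoulli* 22, 2016.
17. J. Morrill, A. Fermanian, P. Kidger and T. Lyons. A generalised signature method for multivariate time series feature extraction. arXiv:2006.00873, 2020.
18. J. Morrill, C. Salvi, P. Kidger, J. Foster and T. Lyons. Neural rough differential equations for long time series. *ICML*, 2021.
19. J. Norris. Simplified Malliavin calculus. *Séminaire de Probabilités XX*, 1986.
20. C. Reutenauer. *Free Lie Algebras.* Oxford University Press, 1993.
21. M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.
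22. Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis.* Springer, 2004.

## A Detailed Proofs in Section 3

### A.1 Proof of Lemma 3.1

Draw an infinite word with independent letters, choosing $i$ with probability $e^{-\kappa\omega(i)}$. This is a probability law by (2.2). The sum
$$\sum_{k-1<\omega(w)\le k}e^{-\kappa\omega(w)}$$
is the expected number of prefixes with weight in $(k-1,k]$. Each letter has weight in $[\alpha,1]$, so the sum lies between $1$ and $1+1/\alpha$. The number of terms is therefore between $e^{\kappa(k-1)}$ and $(1+1/\alpha)e^{\kappa k}$. Summing the upper bound over $k,k-1,\dots$ bounds $W(k)$. ∎

### A.2 Proof of Proposition 3.1

Put $Q=\exp(J^{7/4})$. Every signature has $\ell^1$ norm at least $1$. Each proper dyadic interval $I$ of length at least $2^{-J}$ belongs to one of the partitions in the definition of $\mathcal G_J$. Thus $|\bar S_I|_1\le Q$ on $\mathcal G_J$. The same bound holds for $I=[0,1]$, by Chen's identity and $|S_{I'}|_1\le|\bar S_{I'}|_1$.

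By Lemma 3.1, the code has $\sum_{j<J}2^jW(k_j)\le CJ2^J$ entries. Each entry takes at most $2QW(k_0)/\eta_J+2\le e^{CJ^2}$ values. This gives the bound $K_J$.

Now let $x,y\in\mathcal G_J$ have the same code. Put
$$\Delta_I=|\bar S_I(x)-\bar S_I(y)|_1,\qquad n_I=|\bar S_I(x)|_1\,|\bar S_I(y)|_1.$$
Let $I$ have length $2^{-j}$ with $j<J$, and let $I^-,I^+$ be its halves. Chen's identity gives $\delta_2\bar S_I=\bar S_{I^-}\bar S_{I^+}$, so
$$|\delta_2(\bar S_I(x)-\bar S_I(y))|_1\le n_{I^+}\Delta_{I^-}+n_{I^-}\Delta_{I^+}.$$
The recorded coordinates contribute at most $\eta_J$ to $\Delta_I$. The map $\delta_2$ multiplies every other coordinate by at least $2^{k_j}$. Hence
$$\Delta_I\le\eta_J+2^{-k_j}\big(n_{I^+}\Delta_{I^-}+n_{I^-}\Delta_{I^+}\big).$$

At a leaf, $\Delta_I\le2n_I$. Expand the recursion from the root. The factors $n_{I'}$ collected along any branch have product at most $Q^2$. Each internal node therefore contributes at most $Q^2\eta_J$, and each leaf contributes at most $2Q^2\prod_{j<J}2^{-k_j}=2Q^2\eta_J$. It follows that
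$$\Delta_{[0,1]}\le2^{J+2}Q^2\eta_J\le r_J.\qquad∎$$

### A.3 Proof of Lemma 3.2

Let $x\in\mathcal X_{\alpha,R}$ and $I=[s,s+h]$. Then $\bar S_I$ is the signature of $u\mapsto h^{-\alpha}(x_{s+hu}-x_s)$, which also lies in $\mathcal X_{\alpha,R}$. By (F1), the products defining $\mathcal G_J$ are at most $C^{J+1}$. This proves the first claim.

For Brownian motion, put $\mathsf L=e_0+\frac12\sum_{i=1}^de_ie_i$. In Itô form,
$$dS_{0,t}=S_{0,t}\mathsf L\,dt+\sum_{i=1}^dS_{0,t}e_i\,dB^i_t,\qquad\text{so that}\quad\mathbb ES_{0,t}=e^{t\mathsf L}.\tag{A.1}$$
Let $\lambda=e^\kappa$ and $Y_t=\delta_\lambda S_{0,t}$. By Cauchy–Schwarz and Lemma 3.1, $|S_{0,t}|_1\le C|Y_t|_2$.

Right multiplication by a letter is an isometry for $|\cdot|_2$. Every finite truncation of $Y$ therefore solves a linear stochastic equation whose coefficients have uniformly bounded operator norms. For $q\ge2$, Itô's formula bounds the drift of $|Y|_2^q$ by $Cq^2|Y|_2^q$. Gronwall's lemma, the Burkholder–Davis–Gundy inequality and monotone convergence give
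$$\mathbb E|S|_1^q\le e^{Cq^2},\qquad\mathbb E\sup_{t\le2}|S_{0,t}|_1^4<\infty.$$

The intervals of $\mathcal P(I)$ do not overlap, so their rescaled signatures are independent copies of $S$. Markov's inequality with $q=\sqrt J$ and a union bound over the leaves give
$$\mathbb P(\mathcal G_J^c)\le2^J\exp\big(CJ(J+1)-J^{9/4}\big).$$
Now apply (2.1). ∎

## B Detailed Proofs in Section 4

### B.1 Proof of Lemma 4.1

Weights in $(N-1,N]$ take at most $CN^2$ values. By Lemma 3.1, some $N'$ in this interval is the weight of at least $ce^{\kappa N}/N^2$ words. Append the letter $1$ to each of them.

At most $W((N+1)/2)\le Ce^{\kappa N/2}$ of the resulting words are proper powers of shorter words. Each remaining word has a cyclic rotation that is a Lyndon word, and at most $D$ words share that rotation. Thus at least $ce^{\kappa N}/N^3$ Lyndon words have weight $N'+\alpha$ and contain the letter $1$.

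The standard bracketings of Lyndon words are linearly independent [20, Chapters 4–5]. By antisymmetry and the Jacobi identity, any bracket of weight $N'+\alpha$ containing $e_1$ is a linear combination of the elements $\Theta w$ with $\omega(w)=N'$. The rank $M$ of $\Theta$ on these words therefore satisfies
$$ce^{\kappa N}/N^3\le M\le W(N).$$
Choose a nonsingular $M\times M$ submatrix $H$. Its entries are integers, so $|\det H|\ge1$. ∎

### B.2 Proof of Lemma 4.2

Fix an integer $k\ge2$, and put $m=W(k)$ and $h=1/(3m)$. Let $T_k$ be the $m$-dimensional algebra obtained by discarding words of weight greater than $k$, with its Euclidean norm. Constants $c_k,C_k$ may depend on $k$.

**Step 1: spacers.** A *spacer* is a piecewise linear path of duration at most $h$, with velocities in $\{0,e_1,\dots,e_d\}$. Its signature has the form $\prod_{j=1}^n\exp(\tau_j\hat v_j)$, where the $\hat v_j$ are the velocities of $\hat x$. The mixed derivative in $\tau_1,\dots,\tau_n$ at zero is $\hat v_1\cdots\hat v_n$, and these products span $T_k$. So spacer signatures span $T_k$. By equivalence of norms, every functional $\ell$ on $T_k$ has a spacer signature $P$ with
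$$|\ell(P)|\ge c_k\|\ell\|.\tag{B.1}$$

**Step 2: the paths.** Let $z_0=0$. Given $z_{r-1}$, a *copy* is the path $t\mapsto\frac14h^\alpha z_{r-1}(t/h)$ on $[0,h]$. To form $z_r$, concatenate
$$\text{spacer}_1,\ \text{copy},\ \dots,\ \text{spacer}_m,\ \text{copy}.$$
Then retrace the spacers backward in reverse order, and stay constant until time $1$.

By induction, the spatial part of $S(z_r)$ equals $1$. Complete copies therefore make no contribution to the spatial signature on an interval. What remains is at most two partial copies and a path of speed at most $1$. Subadditivity gives $\|z_r\|_\alpha\le1+\frac12\|z_{r-1}\|_\alpha$. Hence $\|z_r\|_\alpha\le2$ for every choice of spacers.

Let $t_a$ be the starting time of the $a$-th copy, and put $G_a=S_{0,t_a}(z_r)$. We have $G_a=G'_aP_a$, where $G'_a$ is the signature before the $a$-th spacer and $P_a$ is the signature of that spacer. By (F1), $G'_a$ is bounded by $C_k$. Its inverse in $T_k$ is also bounded by $C_k$, because $G'_a-1$ is nilpotent.

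Choose the spacers in order. At step $a$, take a unit functional $\ell$ on $T_k$ that vanishes on $G_1,\dots,G_{a-1}$. Applying (B.1) to $\ell(G'_a\,\cdot)$ gives a spacer with $|\ell(G_a)|\ge c_k$. Thus $G_1,\dots,G_m$ are bounded vectors whose determinant is at least $c_k^m$ in absolute value. Every word $u$ with $\omega(u)\le k$ can then be written as
$$u=\sum_{a=1}^m\gamma_aG_a\quad\text{in }T_k,\qquad|\gamma_a|\le C_k.\tag{B.2}$$
The constant does not depend on $r$.

**Step 3: test functions.** We show by induction that (4.2) holds for $z_r$ whenever $\omega(w)\le r(k-1)$, with $\|\psi_w\|_\infty\le a_r$. Here
$$a_0=1,\qquad a_r=C_kh^{-1}\big(4^{1/\alpha}/h\big)^{(r-1)(k-1)}a_{r-1}.$$
For $r=0$, the word is empty and $\psi=1$ works.

For $r\ge1$, write $w=uw'$, where $u$ is the longest prefix of weight at most $k$. Either $w'$ is empty or $\omega(u)>k-1$. In both cases $\omega(w')\le(r-1)(k-1)$. Let $\psi'$ be the test function for $w'$ along $z_{r-1}$.

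On the $a$-th copy,
$$S_{0,t_a+hs}(z_r)=G_a\,\Lambda S_{0,s}(z_{r-1}),$$
where $\Lambda$ multiplies each word $v$ by a number $\Lambda_v\ge(h/4^{1/\alpha})^{\omega(v)}$. Define
$$\psi_w(t_a+hs)=\frac{\gamma_a\psi'(s)}{h\Lambda_{w'}},\qquad0\le s<1,$$
and set $\psi_w=0$ elsewhere. Then $\|\psi_w\|_\infty\le a_r$. By (B.2), the integral in (4.2) equals
$$(u+\text{terms of weight}>k)\,(w'+\text{terms of weight}>\omega(w')).$$
This has the required form and completes the induction.

Finally, take $r=\lceil N/(k-1)\rceil$. Since $\log(4^{1/\alpha}/h)\le\kappa k+C$,
$$\log a_r\le\frac{\kappa k+C}{2(k-1)}N^2+C_kN.$$
Letting $k$ tend to infinity sufficiently slowly with $N$ proves the lemma. ∎

## C Detailed Proofs in Section 5

For a functional $\ell$ and a word $u$, write
$$\ell^u(a)=\ell(au),\qquad Z_t=\ell(S_{0,t}),\qquad Z^u_t=\ell^u(S_{0,t}).$$
We extend the Brownian motion to $[0,\infty)$ and denote its filtration by $(\mathscr F_t)$.

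### C.1 Proof of Lemma 5.1

Put $\|Z\|_*^2=\int_0^\infty e^{-t}\,\mathbb EZ_t^2\,dt$. By (A.1),
$$dZ_t=b_t\,dt+\sum_{i=1}^dZ^i_t\,dB^i_t,\qquad b=Z^0+\frac12\sum_{i=1}^dZ^{ii}.$$
The function $s\mapsto\mathbb E[Z_{t+s}\mid\mathscr F_t]=\ell(S_{0,t}e^{s\mathsf L})$ is a polynomial of degree at most $N$, with derivative $b_t$ at zero. By (F3) and Jensen's inequality,
$$\mathbb Eb_t^2\le CN^6\int_0^1\mathbb EZ_{t+s}^2\,ds.$$
Hence $\|b\|_*\le CN^3\|Z\|_*$. Applying Itô's formula to $e^{-t}Z_t^2$ gives
$$Z_0^2+\sum_{i=1}^d\|Z^i\|_*^2=\|Z\|_*^2-2\int_0^\infty e^{-t}\,\mathbb E[Z_tb_t]\,dt\le CN^3\|Z\|_*^2.\tag{C.1}$$

Using (C.1) twice gives $\|Z^{ii}\|_*\le CN^3\|Z\|_*$, and the formula for $b$ then bounds $Z^0$. Thus $\|Z^i\|_*\le CN^3\|Z\|_*$ for every letter $i\in\mathcal A$. A word of weight at most $N$ has at most $2N$ letters. Iterating, and applying (C.1) once more to $\ell(w)=Z_0^w$, we obtain
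$$|\ell|_\infty\le N^{CN}\|Z\|_*.$$

By the shuffle identity, $Z_t^2$ is a functional of $S_{0,t}$ of weight at most $2N$. So $p(t)=\mathbb EZ_t^2$ is a polynomial of degree at most $2N$, nonnegative for $t\ge0$. It is at most $2\mathbb EZ_\tau^2$ on at least half of $[0,1]$. Remez's inequality gives $p(t)\le2(8(1+t))^{2N}\mathbb EZ_\tau^2$ for all $t\ge0$. Integrating against $e^{-t}$, we conclude that
$$|\ell|_\infty\le N^{CN}\|Z_\tau\|_{L^2}.\tag{C.2}$$

By scaling, $Z_\tau$ has the law of $\sum_w\ell(w)(\sqrt\tau)^{2\omega(w)}S^w$. The density of $\sqrt\tau$ is log-concave. By (F2), this sum is an $L^2$ limit of polynomials of degree at most $4N$ in log-concave vectors. Hence (F5) gives
$$\mathbb P\Big(\big(\|Z_\tau\|_{L^2}/|Z_\tau|\big)^{1/(8N)}>y\Big)\le CNy^{-2}.$$
Integrate over $y\ge1$ and use (C.2). ∎

### C.2 Proof of Proposition 5.1

Let $E$ be the event $\sup_{t\le2}|S_{0,t}|_1\le N$. By Lemma 3.2, $\mathbb P(E^c)\le CN^{-4}$. Put $\vartheta=e^{-N^3}$ and
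$$\Psi(\ell)=\int_0^1\log\big(|\ell(S_{0,t})|+\vartheta\big)\,dt.$$
For $k\in\{0,\frac12,\dots,N\}$, let $h_k=1/(N^4W(k))$.

**Step 1: one functional and one word.** Fix $k$, a functional $\ell$ of weight at most $k$ with $|\ell|_\infty\le1$, and a word $u$ with $\omega(u)\le k$. Write $h=h_k$ and define
$$V_t=\int_0^1\log^+\frac{h^{\omega(u)}|Z_t^u|}{|Z_{t+hs}|}\,ds,$$
with $V_t=0$ when $Z_t^u=0$. This variable is $\mathscr F_{t+h}$-measurable.

Given $\mathscr F_t$, the process $s\mapsto Z_{t+hs}$ is the functional $a\mapsto\ell(S_{0,t}\,\delta_ha)$ applied to an independent Brownian signature. The value of that functional at $u$ is $h^{\omega(u)}Z_t^u$. Lemma 5.1 and Jensen's inequality therefore give
$$\mathbb E\big[e^{V_t/(8N)}\mid\mathscr F_t\big]\le N^{C_1}$$
for a constant $C_1$. Since $1/h$ is an integer,
$$\frac1h\int_0^1V_t\,dt=\int_0^1\sum_{j=0}^{1/h-1}V_{(j+v)h}\,dv.$$
Apply Jensen's inequality in $v$ and condition successively in $j$. This yields
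$$\mathbb E\exp\Big(\frac1{8Nh}\int_0^1V_t\,dt\Big)\le N^{C_1/h}.$$
Consequently, except with probability $e^{-1/h}$,
$$\int_0^1V_t\,dt\le8N(C_1\log N+1).\tag{C.3}$$

Because $h\le1$, we have the pointwise inequality
$$\log(|Z_{t+hs}|+\vartheta)\ge\log(|Z_t^u|+\vartheta)+\omega(u)\log h-\log^+\frac{h^{\omega(u)}|Z_t^u|}{|Z_{t+hs}|}.$$
Integrate over $s,t\in[0,1]$. On $E$, the function $\log(|Z|+\vartheta)$ takes values in $[-N^3,\log(N+1)]$. Shifting the time interval by $hs\le N^{-4}$ changes its integral by at most $1$. Also, $\log(1/h)\le\kappa k+C\log N$. Hence $E$ and (C.3) together imply
$$\Psi(\ell)\ge\Psi(\ell^u)-\kappa k\,\omega(u)-CN\log N.\tag{C.4}$$

**Step 2: all functionals.** For each $k$, choose a $(\vartheta/N)$-net of $[-1,1]^{W(k)}$ in the supremum norm, with at most $e^{2N^3W(k)}$ points. The probability that (C.3) fails for some $k$, some net point and some $u$ is at most
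$$\sum_kW(k)\exp\big((2N^3-N^4)W(k)\big)\le e^{-N}.$$
On $E$, replacing $\ell$ by a nearest net point changes $Z_t$ and $Z^u_t$ by at most $\vartheta$. It therefore changes $\Psi(\ell)$ and $\Psi(\ell^u)$ by at most $\log2$. So, with probability at least $1-CN^{-4}$, the event $E$ occurs and (C.4) holds for all $k,\ell,u$ simultaneously. We work on this event.

**Step 3: removing a word in blocks.** Let $\ell$ have weight at most $N$, with $|\ell|_\infty=1$. Choose $w$ to maximize $(2N)^{|w|}|\ell(w)|$. Then $|\ell(w)|\ge(2N)^{-2N}$, and $|\ell(vw)|\le|\ell(w)|/(2N)$ for every nonempty word $v$. On $E$, this gives $|Z_t^w|\ge|\ell(w)|/2$ for all $t\le1$. Hence
$$\Psi(\ell^w)\ge-CN\log N.\tag{C.5}$$

Split $w=u_q\cdots u_1$ into $q\le C\sqrt N$ blocks, each of weight at most $\sqrt N$. Put $s_j=\omega(u_j\cdots u_1)$ and $\ell_j=\ell^{u_j\cdots u_1}$, with $s_0=0$ and $\ell_0=\ell$. Then $\ell_j=(\ell_{j-1})^{u_j}$ has weight at most $N-s_j$, and $|\ell_j|_\infty\le1$.

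Apply (C.4) to each pair $(\ell_{j-1},u_j)$ with $k=N-s_{j-1}$. The weights satisfy
$$\sum_{j=1}^q(s_j-s_{j-1})(N-s_{j-1})\le\int_0^N(N-s+\sqrt N)\,ds=\frac{N^2}2+N^{3/2}.$$
Together with (C.5), this gives
$$\Psi(\ell)\ge-\kappa N^2/2-CN^{3/2}\log N.$$
By Jensen's inequality, $\|Z\|_{L^2[0,1]}+\vartheta\ge e^{\Psi(\ell)}$. The term $\vartheta=e^{-N^3}$ is absorbed by increasing $C$. ∎

### C.3 Proof of Lemma 5.2

Let $\mathcal I$ denote the expectation in the lemma. Let $\Xi$ be an $m\times(M+1)$ standard Gaussian matrix, and define $\Phi_\Xi(z)=\Phi(\Xi z)$ on the unit sphere $\mathbb S^M$.

For fixed $z$, the vector $\Xi z$ is standard Gaussian and independent of the restriction of $\Xi$ to $z^\perp$. Given $\Xi z$, the derivative of $\Phi_\Xi$ in an orthonormal tangent basis has independent Gaussian columns with covariance $\nabla\Phi\nabla\Phi^\top$. Therefore
$$\mathbb E\big[\mathbf 1_A(\Phi_\Xi(z))\,|\det\nabla\Phi_\Xi(z)|\big]=c_M\mathcal I.$$
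Here $c_M=2^{M/2}\Gamma(\frac{M+1}2)/\sqrt\pi$ is the expected absolute determinant of an $M\times M$ standard Gaussian matrix.

By (F4), the system $\Phi(\Xi z)=y$, $|z|^2=1$ has at most $2D^M$ nondegenerate solutions. Integrating over the sphere and applying the area formula gives
$$|\mathbb S^M|\,c_M\,\mathcal I\le2D^M\operatorname{vol}(A).$$
Finally, $|\mathbb S^M|\,c_M=2(2\pi)^{M/2}\ge2$. ∎

### C.4 Proof of Proposition 5.2

Define
$$\zeta_b(t)=\langle v_b,\Theta(S_{0,t})S\rangle,\qquad\Sigma_{bb'}=\int_0^1\zeta_b(t)\zeta_{b'}(t)\,dt.$$
For a dyadic piecewise linear interpolation of $B$, the vector $F_N$ is a polynomial $\Phi$ of degree at most $D$ in the standardized increments. By (4.1), its derivatives with respect to the increments of $B^1$ are the inner products of the corresponding functions $\zeta_b$ with the $L^2$-normalized indicators of the grid intervals. Thus $\nabla\Phi\nabla\Phi^\top$ dominates the Gram matrix of the projections of these functions onto step functions.

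By (F2), this Gram matrix converges almost surely to $\Sigma$ as the grid is refined, and $\Phi$ converges to $F_N$. Lemma 5.2 and Fatou's lemma give
$$\mathbb E\big[\mathbf 1_A(F_N)\sqrt{\det\Sigma}\big]\le D^M\operatorname{vol}(A)\tag{C.6}$$
for open cubes $A$. Approximation from outside extends this to closed cubes.

For $\gamma\in\mathbb R^M$, consider the functional
$$\ell_\gamma(g)=\sum_b\gamma_b\langle v_b,\Theta(g)S\rangle.$$
It has weight at most $N'\le N$, and $\ell_\gamma(w_a)=(H\gamma)_a$. On $\Omega_N$,
$$\gamma^\top\Sigma\gamma=\int_0^1\ell_\gamma(S_{0,t})^2\,dt\ge\frac{\sigma_N^2}M\,|H\gamma|^2.$$
Since $|\det H|\ge1$, we obtain $\sqrt{\det\Sigma}\ge(\sigma_N/\sqrt M)^M$ on $\Omega_N$.

Set $\varepsilon_N=\sigma_N/(e^4D\sqrt M)$, so that $\log(1/\varepsilon_N)\sim\kappa N^2/2$. By (C.6), every cube $A$ of side $\varepsilon_N$ satisfies
$$\mathbb P(\Omega_N\cap\{F_N\in A\})\le e^{-4M}.$$
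Both claims now follow from (2.1) and Proposition 5.1. ∎
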